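\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Constrained Dual Unrolling on Every Instance:\\
A Sharp Threshold and an Exact Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained dual unrolling trains a dual network so that the constraint
violation decreases across its layers on average. We ask whether the decrease
can hold on every instance, and hence under every distribution shift, without
losing convergence to the optimal multiplier. We consider layers that learn
about the instance through Lagrangian minimizers, and dual functions with
condition number $\kappa$. For memoryless layers that never increase the
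violation of any input, the answer changes at $\kappa=3+2\sqrt2$. Below this
value, an explicit layer converges linearly from the zero multiplier, at a rate
independent of the number $m$ of constraints. Above it, for $m$ large enough,
every sequence of such layers stays away from the optimum on some instance, at
all depths. For large $\kappa$, unlimited memory does not help, and the failure
occurs on a fixed quadratic program with three constraints. A strictly feasible
initialization restores convergence. When the initial slacks are equal, we
determine the minimax error exactly at every depth. It contracts by the factor
$1-2/(\kappa+1+(\kappa-1)\sqrt m)$ per layer.
\end{abstract}

\section{Introduction}

Algorithm unrolling turns the iterations of a solver into trainable layers
\cite{gregor,monga}. Learned layers need not make steady progress, so recent
work imposes descent constraints on them during training \cite{robust}. Hadou
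and Ribeiro \cite{cdu} carry this idea to constrained optimization in a
framework called constrained dual unrolling (CDU). A dual network proposes one
multiplier per layer, and a primal network answers with a minimizer of the
Lagrangian. As a proxy for dual ascent, each layer must reduce the expected
constraint violation of these answers.

The purpose of this ascent constraint is robustness to out-of-distribution
problems, yet it is imposed only on average over the training distribution.
The gap between average and per-sample descent is noted in \cite{cdu} and is
described as a challenging problem in \cite{porras}. A constraint holds under
every distribution exactly when it holds on every instance. This raises the
question we study:
\begin{quote}
\emph{Can a dual network satisfy the ascent constraint on every instance and
still reach the optimal multiplier? If it can, how deep must it be?}
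\end{quote}

For the gradient-norm constraint of the primal network, gradient descent gives
a positive answer on smooth strongly convex problems. The ascent constraint
differs because it measures only the \emph{positive part} of the dual gradient.
A multiplier that is too large causes no violation. Lowering it earns no
credit, and it may disturb other constraints through curvature that the network
has not yet seen. We show that this asymmetry can prevent convergence
altogether.

The closest earlier work concerns safe pricing, where every posted multiplier
must produce a feasible response. Turan and Alizadeh \cite{sdgm} combine a
vanishing safety margin with unequal upward and downward steps, and obtain
$O(\sqrt T)$ regret after $T$ iterations of network utility maximization.
Turan, Hutchinson and Alizadeh \cite{spnum} obtain a primal convergence rate of
$O(\log T/T)$. Usmanova and Levy \cite{usmanova} treat a single constraint by
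approaching the optimal multiplier from above. Our layers borrow the margins
and the unequal steps from this literature. These papers give upper bounds from
feasible starting points, under assumptions that differ from ours. We know of
no earlier matching lower bound for this problem, and of no treatment of
monotone violation from an infeasible start. Safeguarded learned optimizers
\cite{heaton} evaluate a candidate and discard it if it is poor. In CDU, as in
pricing, every evaluated multiplier is an iterate and is subject to the
constraint.

Our contributions are as follows.
\begin{itemize}
\item We give two dual layers that satisfy the ascent constraint on every
instance, one for infeasible and one for feasible starts
(Section~\ref{sec:layers}).
\item For memoryless layers, we show that convergence is possible when
$\kappa<3+2\sqrt2$ and impossible at any depth when $\kappa>3+2\sqrt2$
(Section~\ref{sec:threshold}).
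\item For large $\kappa$, we extend the impossibility to networks with
unlimited memory. With a tolerance $\zeta$ in the constraint, the required
depth grows as $\kappa\log(1/\zeta)$ (Section~\ref{sec:memory}).
\item From a feasible start with equal slacks, we find the exact minimax error
at every depth. For $\kappa\ge2$, the optimal depth is
$\Theta(\kappa\sqrt m\log(1/\epsilon))$ (Section~\ref{sec:exact}).
\end{itemize}

\section{Dual Unrolling with Instance-wise Constraints}

\subsection{Dual Formulation}

An instance $z$ is a problem with $m$ constraints,
\begin{equation}
\min_{x}\ f_0(x;z)\quad\text{s.t.}\quad f(x;z)\le 0 .
\end{equation}
We omit $z$ from the notation. For $\lambda\in\R^m_+$, let $x^\star(\lambda)$
be the minimizer of the Lagrangian $f_0(x)+\lambda^\top f(x)$, assumed unique,
and let $g(\lambda)$ be the minimum value. The constraint values and the
violation are
\begin{equation}
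r(\lambda)=f(x^\star(\lambda)),\qquad V(\lambda)=\big\|[r(\lambda)]_+\big\| .
\end{equation}
Norms are Euclidean, and vector inequalities, minima and maxima are entrywise.
We write $e_i$ for the $i$-th coordinate vector and $\lambda^\star$ for the
maximizer of $g$ on $\R^m_+$.

The displacement of a unit step of dual ascent (DA) splits into two parts with
disjoint supports,
\begin{equation}\label{eq:split}
[\lambda+r]_+-\lambda=v-w,\qquad v=[r]_+,\qquad w=\min\{\lambda,[-r]_+\}.
\end{equation}
The vector $v$ records violated constraints. The vector $w$ records slack
constraints that carry a positive multiplier. Optimality requires both to
vanish, but the violation $V=\|v\|$ sees only the first.

\subsection{Instance-wise Ascent Constraints}

A dual network produces multipliers $\lambda_0,\lambda_1,\ldots$ in $\R^m_+$.
We write $r_l=r(\lambda_l)$ and $V_l=V(\lambda_l)$. The constraint in
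\cite{cdu} is $\mathbb E[V_l-\beta_lV_{l-1}]\le0$ with $\beta_l\in(0,1]$. Its
weakest instance-wise form is $V_l\le V_{l-1}$, which we use in two ways.

\begin{definition}
A \emph{certified layer} for a family of instances is a map from a multiplier
$\lambda$ and its primal response to a multiplier $\lambda^+\ge0$, such that
$V(\lambda^+)\le V(\lambda)$ for every instance in the family and every
$\lambda\ge0$.
\end{definition}

\begin{definition}
A \emph{monotone network with tolerance} $\zeta\ge0$ starts at a given
$\lambda_0$, computes $\lambda_l$ from all earlier multipliers and responses,
and satisfies $V_l\le V_{l-1}+\zeta$ for every $l$ and every instance in the
family. When $\zeta=0$ we call it \emph{monotone}.
\end{definition}

The first definition follows the architecture of \cite{cdu}. There, a dual
layer receives only the latest multiplier and response, and noise is injected
during training so that it does not rely on the path taken. The second
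definition allows arbitrary memory and constrains only the realized trajectory.
Neither definition limits computation or requires continuity.

\section{Monotone Dual Layers}\label{sec:layers}

The ascent constraint alone is easy to meet. Under the assumptions below, the
update $\lambda^+=\lambda+v$ contracts the violation on every instance. However,
it never lowers a multiplier. We now describe two layers that do.

\subsection{Infeasible Initialization}

For $\eta\in(0,1)$, the \emph{asymmetric layer} is
\begin{equation}\label{eq:asym}
\lambda^+=\lambda+\eta v-\theta w,\qquad
\theta=\min\big\{1,\ \eta\|v\|/\|w\|\big\},
\end{equation}
with $\theta=1$ if $w=0$. It raises multipliers slowly and lowers them quickly.
The remaining violation absorbs the risk of lowering a multiplier, so the layer
avoids using it up early.

\subsection{Feasible Initialization}

If $V_0=0$, monotonicity means that every response must be feasible. Given
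margins $b_l\in\R^m_+$, the \emph{tightened layer} is
\begin{equation}\label{eq:tight}
\lambda_l=[\lambda_{l-1}+r_{l-1}+b_l]_+ .
\end{equation}
This is a DA step for the constraints $f\le-b_l$. The design problem is to
shrink the margins as fast as feasibility allows.

\section{Theoretical Analysis}

\subsection{Assumptions}

\begin{assumption}[Conditioning]\label{as:cond}
On $\R^m_+$, the dual function has gradient $r$, is $(1-q)$-strongly concave
and is $(1+q)$-smooth, where $q=(\kappa-1)/(\kappa+1)$ and $\kappa>1$.
\end{assumption}

\begin{assumption}[Access to the instance]\label{as:access}
The primal responses are exact. The dual layers are deterministic and know $m$
and $\kappa$. They observe the instance only through the responses
$x^\star(\lambda_l)$ and the values of $f_0$ and $f$ at these responses.
\end{assumption}

Any dual function with condition number at most $\kappa$ satisfies
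Assumption~\ref{as:cond} after $f_0$ is rescaled. Unless stated otherwise, the
family of instances is the set $\mathcal Z(m,\kappa)$ of all problems that
satisfy it. Assumption~\ref{as:access} is a restriction, because the layers of
\cite{cdu} also receive $z$. Some restriction is needed for any lower bound,
since an arbitrary function of $z$ can output $\lambda^\star$ at once.

Our lower bounds use instances of one form. Let $g$ have the curvature bounds
of Assumption~\ref{as:cond} on all of $\R^m$. By conjugacy, $g$ is the dual
function of
\begin{equation}\label{eq:canon}
\min_{x\le0}\ f_0(x),\qquad
f_0(x)=\sup_{\lambda\in\R^m}\{g(\lambda)-\lambda^\top x\},
\end{equation}
and $x^\star(\lambda)=\nabla g(\lambda)$. This problem has a smooth, strongly
convex objective and satisfies Slater's condition. A response reveals exactly
$g(\lambda)$ and $\nabla g(\lambda)$. Strong concavity also gives
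\[
\|x^\star(\lambda)-x^\star(\lambda^\star)\|\ge(1-q)\|\lambda-\lambda^\star\|,
\qquad
g(\lambda^\star)-g(\lambda)\ge\tfrac{1-q}{2}\|\lambda-\lambda^\star\|^2 .
\]
Our lower bounds on the multiplier error therefore carry over to the primal
error and the dual gap.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:cond}, for all $\lambda\ge0$ and $\lambda+d\ge0$,
\begin{gather}
r(\lambda+d)=r(\lambda)-d+\xi\quad\text{with}\quad\|\xi\|\le q\|d\|,
\label{eq:step}\\
(1-q)\|\lambda-\lambda^\star\|\le\|v-w\|\le2\|\lambda-\lambda^\star\| .
\label{eq:res}
\end{gather}
\end{lemma}
\begin{proof}
The map $\lambda\mapsto\lambda+r(\lambda)$ is a Lipschitz gradient field whose
Jacobian has spectrum in $[-q,q]$ almost everywhere. Hence it is $q$-Lipschitz,
which is \eqref{eq:step}. So $\lambda\mapsto[\lambda+r(\lambda)]_+$ is a
$q$-contraction with fixed point $\lambda^\star$. Now \eqref{eq:res} follows
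from \eqref{eq:split} and the triangle inequality.
\end{proof}

\subsection{A Threshold for Certified Layers}\label{sec:threshold}

We first show that a certified step must lie in a narrow cone.

\begin{lemma}\label{lem:cone}
Suppose a certified layer receives $\lambda$ and a response of an instance
\eqref{eq:canon} with constraint values $r$, and outputs $\lambda+d$. Then
$u^\top d\ge q\|d\|$ for every unit vector $u\ge0$ with $u^\top r=\|[r]_+\|$.
\end{lemma}
\begin{proof}
Choose a symmetric orthogonal matrix $J$ with $Jd=\|d\|u$. Consider the
quadratic with Hessian $-I+qJ$ that has the observed value and gradient at
$\lambda$. It defines an instance in $\mathcal Z(m,\kappa)$ on which the layer
takes the same step. On this instance,
\[
\|[r]_+\|\ \ge\ V(\lambda+d)\ \ge\ u^\top\big(r-d+q\|d\|u\big)
=\|[r]_+\|-u^\top d+q\|d\| . \qedhere
\]
\end{proof}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
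Let Assumptions~\ref{as:cond} and~\ref{as:access} hold.
\begin{enumerate}
\item[(i)] Let $\kappa<3+2\sqrt2$, so that $\gamma:=\sqrt2\,q<1$. Set
$\eta=\frac{1-\gamma}{1+\gamma}$ and $\beta=1-\frac{(1-\gamma)^2}{1+\gamma}$.
The layer \eqref{eq:asym} satisfies $V(\lambda^+)\le\beta V(\lambda)$ for every
$m$, every instance and every $\lambda\ge0$. If $\lambda_0=0$ or $r_0\ge0$, its
iterates satisfy
\[
\|\lambda_l-\lambda^\star\|\le\frac{\sqrt2}{1-q}\,\beta^l\,V_0 .
\]
\item[(ii)] Let $\kappa>3+2\sqrt2$. There is an integer $k$, depending only on
$\kappa$, with the following property. For every $m\ge k+2$, every
$\lambda_0\ge0$ and every infinite sequence of certified layers, some instance
with $r_0\ge0$ and $V_0=1$ has
\[
\|\lambda_l-\lambda^\star\|\ge\frac1{32k}\qquad\text{for all }l .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. The threshold has a geometric
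meaning. A positive definite matrix with condition number $\kappa$ can turn a
vector by an angle of up to $\varphi=\arcsin q$, which is its operator angle in
the sense of Gustafson \cite{gustafson}. By Lemma~\ref{lem:cone}, a certified
layer can tilt its step by at most $\pi/2-\varphi$ away from $v$. Once
$\varphi>\pi/4$, the instance can undo every permitted tilt. The equality
$\varphi=\pi/4$ holds at $\kappa=3+2\sqrt2$.

\subsection{Networks with Memory}\label{sec:memory}

A network with memory can use earlier responses to rule out some of the
instances in Lemma~\ref{lem:cone}. For large $\kappa$, this is not enough. For
$s>0$, consider the quadratic program \eqref{eq:canon} with
\begin{equation}\label{eq:qp}
g(\lambda)=-\frac{1-q}{2}(\lambda-\lambda^\star)^\top H(\lambda-\lambda^\star),
\qquad
H=\begin{pmatrix}5&-2&1\\-2&5&1\\1&1&4\end{pmatrix},\qquad
\lambda^\star=\begin{pmatrix}s\\s\\0\end{pmatrix}.
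\end{equation}
The eigenvalues of $H$ are $2$, $5$ and $7$.

\begin{theorem}[Memory does not restore convergence]\label{thm:memory}
Let $\kappa\ge10^8$ and $\lambda_0\in[0,s/30]^3$. Under
Assumption~\ref{as:access}, consider any network that is monotone on
$\mathcal Z(3,\kappa)$ with tolerance $\zeta$. On the instance \eqref{eq:qp},
\[
\|\lambda_l-\lambda^\star\|\ge\frac{s}{2000}\qquad\text{for all }\
l\le\frac{\kappa}{202}\log\frac{V_0}{5\kappa\zeta}.
\]
If $\zeta=0$, the bound holds for all $l$.
\end{theorem}

The proof is in Appendix~\ref{app:memory}, and its constants are not optimized.
The instance does not depend on the network. Since $s$ is arbitrary, the
theorem covers the zero initialization and any bounded random initialization.
The instance is also well conditioned. The network fails on it because of the
precautions that other instances require. The first two constraints remain
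violated forever. Meanwhile, the third multiplier must rise at the start and
cannot be brought back down near the solution.

\subsection{The Exact Rate from a Feasible Start}\label{sec:exact}

The instances above keep the network out of the strictly feasible region.
Starting inside this region removes the obstruction for every $\kappa$. Define
\begin{equation}
\rho=\frac{q(1+\sqrt m)}{1+q\sqrt m}=1-\frac{2}{\kappa+1+(\kappa-1)\sqrt m}.
\end{equation}

\begin{theorem}[Exact minimax error]\label{thm:exact}
Let $m\ge1$, $\kappa>1$, $\sigma>0$ and $\lambda_0\ge\frac{\sigma}{1-q}\one$.
Consider the family of instances in $\mathcal Z(m,\kappa)$ with
$r(\lambda_0)=-\sigma\one$. Under Assumption~\ref{as:access}, for every depth
$L\ge1$,
\begin{equation}\label{eq:exact}
\min_{\text{monotone networks}}\ \ \sup_{\text{instances}}\
\|\lambda_L-\lambda^\star\|=\frac{\sigma\sqrt m}{1-q}\,\rho^L .
\end{equation}
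The layers \eqref{eq:tight} with
$b_l=\frac{\sqrt m}{1+\sqrt m}\,\sigma\rho^l\one$ attain the minimum at all
depths simultaneously.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For $\kappa\ge2$, reducing the error
by a factor $\epsilon\le1/2$ takes $\Theta(\kappa\sqrt m\log(1/\epsilon))$
layers. Unconstrained accelerated methods have a rate governed by $\sqrt\kappa$
with no dependence on $m$ \cite{nesterov}. Feasibility therefore rules out
acceleration and adds a factor $\sqrt m$. This factor is familiar from upper
bounds for path-following methods \cite{renegar}, and here it is also
necessary. The optimal network is DA with a geometrically decaying bias. Memory
and objective values cannot improve its worst-case error at any depth.

The same layers handle unequal slacks. They also handle arbitrary starts if a
tolerance is allowed.

\begin{corollary}\label{cor:any}
Let Assumptions~\ref{as:cond} and~\ref{as:access} hold, let $\epsilon>0$, and
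put
$N(t)=\kappa\sqrt m\,\log\big(2\kappa m(1+\|r_0\|/\min\{t,\epsilon\})\big)$.
\begin{enumerate}
\item[(i)] If $r_0\le-\sigma\one$ with $\sigma>0$, there is a network that
keeps $V_l=0$ and reaches $\|\lambda_l-\lambda^\star\|\le\epsilon$ in
$O(N(\sigma))$ layers.
\item[(ii)] For every $\lambda_0\ge0$ and $\zeta>0$, there is a monotone
network with tolerance $\zeta$ that reaches this accuracy in $O(N(\zeta))$
layers.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:any}. For $m=3$, part (ii) shows that the
growth $\kappa\log(1/\zeta)$ in Theorem~\ref{thm:memory} is of the right order
as $\zeta\to0$.

\section{Quadratic Programs with Linear Constraints}

Consider a quadratic objective with Hessian $P\succ0$ and linear constraints
whose matrix $A$ has full row rank. Then $\kappa$ is the condition number of
$AP^{-1}A^\top$, and both of our layers apply. As an illustration, take
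$m=812$, the number of constraints in the experiments of \cite{cdu}, and
suppose $\kappa=10$. DA contracts by $q=9/11$ and reduces the error tenfold in
$12$ steps. In the setting of Theorem~\ref{thm:exact}, the best monotone
network needs $307$ layers.

The lower bounds of Theorems~\ref{thm:memory} and~\ref{thm:exact} are attained
on quadratic programs. They do require the network to be monotone on
nonquadratic instances as well. They do not apply to a network that is promised
a quadratic objective.

\section{Conclusions}

We determined when the ascent constraint of CDU can hold on every instance.
With certified memoryless layers, it is compatible with convergence below
$\kappa=3+2\sqrt2$ and incompatible above. For large $\kappa$, memory does not
help. Convergence is recovered by a strictly feasible start, where we found the
exact optimal rate, or by a tolerance, at a logarithmic cost. We have not
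treated the critical value $\kappa=3+2\sqrt2$ or inexact primal responses. For
networks with memory, our results place the threshold only between
$3+2\sqrt2$ and $10^8$.

\appendices

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection{Part (i)}

Let $d=\eta v-\theta w$, and mark quantities at $\lambda+d$ with a plus sign.
Since $w\le\lambda$, we have $\lambda^+\ge0$. The supports of $v$ and $w$ are
disjoint and $\theta\|w\|\le\eta V$, so $\|d\|\le\sqrt2\eta V$. By
\eqref{eq:step},
\[
r^+=r-d+\xi,\qquad\|\xi\|\le\gamma\eta V .
\]
If $r_i>0$, then $(r-d)_i=(1-\eta)r_i$. Otherwise $(r-d)_i=r_i+\theta w_i\le0$.
Hence $[r-d]_+=(1-\eta)v$ and $|V^+-(1-\eta)V|\le\gamma\eta V$. By the choice
of $\eta$, this reads
\begin{equation}\label{eq:twosided}
\gamma V\le V^+\le\beta V ,
\end{equation}
which proves the first claim.

Next suppose $\|w\|\le\eta V$, so that $\theta=1$. We claim that
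$\min\{\lambda^+,[d-r]_+\}=0$. Where $r_i>0$, the second entry is zero.
Elsewhere the minimum is $\min\{\lambda_i-w_i,-r_i-w_i\}=0$. Since
$w^+=\min\{\lambda^+,[d-r-\xi]_+\}$, the left side of \eqref{eq:twosided} gives
\[
\|w^+\|\le\|\xi\|\le\gamma\eta V\le\eta V^+ .
\]
Both initial conditions give $w=0$ at $\lambda_0$. Thus $\|w\|\le\eta V$ at
every layer, and $\|v-w\|\le\sqrt2V_l\le\sqrt2\beta^lV_0$. The error bound
follows from \eqref{eq:res}.

\subsection{Part (ii)}

We choose the responses adaptively, as in the resisting-oracle method of
\cite{ny}, and then show that one instance produces them. We use the
interpolation theorem of Taylor, Hendrickx and Glineur
\cite[Theorem~4]{thg}, which takes the following form in our normalization.
Finitely many triples $(\lambda_l,r_l,g_l)$ are the points, gradients and
values of a $(1-q)$-strongly concave, $(1+q)$-smooth function on $\R^m$ if and
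only if, for all $i,l$ and $\Delta=\lambda_l-\lambda_i$,
\begin{equation}\label{eq:thg}
\Big|g_l-g_i-\tfrac12(r_l+r_i)^\top\Delta\Big|
\le\frac{q^2\|\Delta\|^2-\|r_l-r_i+\Delta\|^2}{4q}.
\end{equation}

Here $2q^2>1$. Put $\tau=1/\sqrt k$ and $c=q-2\tau$, and fix $k$ so large that
\begin{equation}\label{eq:k}
c\ge\tfrac12,\qquad
\frac{4q\tau}{c}\le q^2-\big(\sqrt{1-c^2}+2\tau\big)^2 .
\end{equation}
This is possible because the last expression tends to $2q^2-1>0$ as
$\tau\to0$. Let $\varepsilon=\tau/8$ and $n=\tau(e_1+\dots+e_k)$, a unit
vector.

\emph{The responses.} Put $t_l=n^\top(\lambda_l-\lambda_0)$ and
$a_l=2\tau[t_l-1+\varepsilon]_+$. At the first layer with $t_l>1-\varepsilon$,
let $j$ index a largest entry among the first $k$ entries of $\lambda_l$. We
answer
\[
r_l=(1-t_l)n-a_le_j,\qquad g_0=0,\qquad
g_l=g_{l-1}+\tfrac12(r_l+r_{l-1})^\top d_l ,
\]
where $d_l=\lambda_l-\lambda_{l-1}$. Before $j$ is chosen we have $a_l=0$, so
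the answers are well defined. Also $r_0=n\ge0$ and $V_0=1$. Each single answer
is the response of some quadratic instance, so Lemma~\ref{lem:cone} applies at
every layer.

\emph{The steps.} Suppose $t_l<1$. Then $[r_l]_+$ is a positive multiple of
$n-\alpha\tau e_j$ for some $\alpha\in[0,1]$. The vector $u=[r_l]_+/V_l$ thus
satisfies $\|u-n\|\le2\tau$, and Lemma~\ref{lem:cone} gives
$n^\top d_{l+1}\ge c\|d_{l+1}\|$.

Suppose instead $t_l\ge1$. Then $r_l\le0$, and its entries $k+1$ and $k+2$
vanish. By Lemma~\ref{lem:cone} with $u=e_{k+1}$ and $u=e_{k+2}$, two entries
of $d_{l+1}$ are at least $q\|d_{l+1}\|$. Since $2q^2>1$, this forces
$d_{l+1}=0$.

In both cases $n^\top d_{l+1}\ge c\|d_{l+1}\|$. Hence $t_l$ and $a_l$ are
nondecreasing, and for $i<l$,
\begin{equation}\label{eq:length}
c\|\Delta\|\le c\sum_{h=i+1}^l\|d_h\|\le t_l-t_i\le\|\Delta\| .
\end{equation}

\emph{Consistency.} The term $(1-t_l)n$ is the gradient of a fixed quadratic.
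The trapezoidal rule is exact for quadratics, so this term contributes nothing
to the left side of \eqref{eq:thg}. That side therefore equals
\[
\Big|\sum_{h=i+1}^l\Big(\frac{a_h+a_{h-1}}2-\frac{a_l+a_i}2\Big)e_j^\top d_h\Big|
\le\frac{a_l-a_i}{2}\sum_{h=i+1}^l\|d_h\|\le\frac{\tau}{c}\|\Delta\|^2 .
\]
On the right side,
$r_l-r_i+\Delta=(\Delta-nn^\top\Delta)-(a_l-a_i)e_j$. By \eqref{eq:length}, its
norm is at most $(\sqrt{1-c^2}+2\tau)\|\Delta\|$. So \eqref{eq:k} implies
\eqref{eq:thg}, and every finite initial segment has an interpolant.

These interpolants share their value and gradient at $\lambda_0$ and have
uniformly Lipschitz gradients. By the Arzel\`a--Ascoli theorem, a subsequence
converges locally uniformly together with its gradients. The limit has the same
curvature bounds and interpolates all the answers. On its instance
\eqref{eq:canon}, the layers produce the trajectory constructed above.

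\emph{The error.} We show that some entry of $v-w$ has modulus at least
$\tau\varepsilon/2$ at every layer. Since $n^\top\lambda_l\ge t_l$, the largest
of the first $k$ entries of $\lambda_l$ is at least $\tau t_l$.
\begin{itemize}
\item If $t_l\le1-\varepsilon/2$, then $v_i\ge\tau\varepsilon/2$ for every
$i\le k$ other than $j$.
\item If $t_l\ge1+\varepsilon/2$, then some $i\le k$ has
$\lambda_{l,i}\ge\tau$. Also $r_{l,i}\le-\tau\varepsilon/2$, so
$w_i\ge\tau\varepsilon/2$.
\item If $|t_l-1|<\varepsilon/2$, then $j$ has been chosen, and its multiplier
was at least $(1-\varepsilon)\tau$ at that time. By \eqref{eq:length}, it has
since moved by at most $3\varepsilon$, so $\lambda_{l,j}\ge\tau/2$. Moreover
$-r_{l,j}=a_l-(1-t_l)\tau\ge\tau\varepsilon/2$. Thus
$w_j\ge\tau\varepsilon/2$.
\end{itemize}
Since $\tau\varepsilon/2=1/(16k)$, the claim follows from \eqref{eq:res}. \qed

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

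Divide multipliers by $s$, constraint values and $\zeta$ by $(1-q)s$, and dual
values by $(1-q)s^2$. The family now consists of dual functions with curvature
between $1$ and $\kappa$. The instance has $\lambda^\star=(1,1,0)^\top$ and
$r(\lambda)=H(\lambda^\star-\lambda)$, with $r(0)=(3,3,2)^\top$. For
$\lambda_0\in[0,1/30]^3$, the first two entries of $r_0$ are at least $2$, and
$V_0\le5$.

Fix an integer $L\ge0$ in the stated range. Then
$\kappa\zeta\le e^{-202L/\kappa}$, and since $L\le\kappa e^{L/\kappa}$,
\begin{equation}\label{eq:budget}
L\zeta\le e^{-201L/\kappa}\le(1-200/\kappa)^L .
\end{equation}
For $l\le L$, put $U_l=V_l+(L-l)\zeta$. This sequence is nonincreasing and
$U_0\le6$. Let $K=\kappa-7$.

\begin{lemma}\label{lem:ball}
Let $1\le l\le L$ and $p\ne0$. Suppose
$\|\lambda_l+p-\lambda_j\|\ge(1+1/K)\|p\|$ for all $j<l$. Then
\begin{equation}\label{eq:ball1}
\big\|[r_l-p]_+\big\|+(L-l)\zeta\le U_{l-1}.
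\end{equation}
If $V_l>0$ and $u=[r_l]_+/V_l$, then also
\begin{equation}\label{eq:ball2}
U_l-u^\top p\le U_{l-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $R=(1+1/K)\|p\|$. Define $\chi$ on $[0,\infty)$ by $\chi(R)=0$ and
$\chi'(t)=\min\{t,K[R-t]_+\}$. Put
$\tilde g(\lambda)=g(\lambda)+\chi(\|\lambda-\lambda_l-p\|)$. The added term
has a Lipschitz gradient. Its Hessian eigenvalues are $\chi''(t)$ and
$\chi'(t)/t$, which lie in $[-K,1]$ almost everywhere. Since
$2I\preceq H\preceq7I$, the function $\tilde g$ belongs to the family.

The added term and its gradient vanish at $\lambda_0,\ldots,\lambda_{l-1}$, so
the network also outputs $\lambda_l$ on $\tilde g$. As $\chi'(\|p\|)=\|p\|$, we
have $\nabla\tilde g(\lambda_l)=r_l-p$. Monotonicity on $\tilde g$ gives
\eqref{eq:ball1}. Finally, \eqref{eq:ball2} follows from
$\|[r_l-p]_+\|\ge u^\top(r_l-p)$.
\end{proof}

Put $S_l=r_{l,1}+r_{l,2}$. The form of $H$ gives
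\begin{equation}\label{eq:ident}
3r_{l,3}=S_l-10\lambda_{l,3},\qquad
21(1-\lambda_{l,1})=5r_{l,1}+2r_{l,2}+7\lambda_{l,3}.
\end{equation}
The second identity also holds with the indices $1$ and $2$ exchanged.

\emph{Step 1: the first two constraints stay violated.} Let
$\mu_l=\min_{j\le l}\min\{r_{j,1},r_{j,2}\}$. We prove by induction that
\begin{equation}\label{eq:trap}
\mu_l\ge(1-200/\kappa)\mu_{l-1},\qquad U_l\le10\mu_l .
\end{equation}
At the start, $\mu_0\ge2$ and $U_0\le10\mu_0$. Let $\delta=\mu_{l-1}-\mu_l$. If
$\delta=0$, both claims are immediate. Otherwise, by symmetry, assume
$\mu_l=r_{l,1}\le r_{l,2}$.

Let $h=(5,-2,1)^\top$ be the first column of $H$, so $\|h\|^2=30$. For $j<l$ we
have $h^\top(\lambda_l-\lambda_j)=r_{j,1}-r_{l,1}\ge\delta$. Take
$p=K\delta h/30$. Projecting onto $h$ gives
\[
\|\lambda_l+p-\lambda_j\|\ge\|p\|+\delta/\|h\|=(1+1/K)\|p\| ,
\]
so Lemma~\ref{lem:ball} applies. The second coordinate in \eqref{eq:ball1}
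yields
\[
\mu_{l-1}-\delta+K\delta/15\le U_{l-1}\le10\mu_{l-1}.
\]
Hence $\delta\le135\mu_{l-1}/(K-15)\le200\mu_{l-1}/\kappa$, which is the first
claim. Together with \eqref{eq:budget}, it shows that $\mu_l>0$ and
$\mu_l\ge L\zeta$.

For the second claim, note that $[r_{l,3}]_+\le S_l/3$ by \eqref{eq:ident}. If
$r_{l,2}<8r_{l,1}$, then $V_l\le\sqrt{1+64+9}\,\mu_l\le9\mu_l$, and so
$U_l\le10\mu_l$. If $r_{l,2}\ge8r_{l,1}$, then
\[
-h^\top[r_l]_+\ge\big(2-\tfrac58-\tfrac38\big)r_{l,2}=r_{l,2},\qquad
V_l\le\tfrac32r_{l,2}.
\]
So $-u^\top p\ge K\delta/45\ge10\delta$, and \eqref{eq:ball2} gives
$U_l\le10\mu_{l-1}-10\delta=10\mu_l$. This proves \eqref{eq:trap}. In
particular, for $1\le l\le L$,
\begin{equation}\label{eq:after}
r_{l,1}>0,\qquad r_{l,2}>0,\qquad U_{l-1}\le10\mu_{l-1}\le12\mu_l\le6S_l .
\end{equation}

\emph{Step 2: the trajectory avoids a ball containing $\lambda^\star$.} Let
$Y=300$ and $y=(\frac34,\frac34,-Y)^\top$. Define
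$D(\lambda)=\|\lambda-y\|^2-Y^2$, so that
\[
D(\lambda_l)=(\lambda_{l,1}-\tfrac34)^2+(\lambda_{l,2}-\tfrac34)^2
+\lambda_{l,3}^2+600\lambda_{l,3}\ge0 .
\]
We have $D(\lambda^\star)=1/8$ and $D(\lambda_0)\ge1$. Put
$D_l=\min\{1,D(\lambda_0),\ldots,D(\lambda_l)\}$, and consider a layer with
$\delta=D_{l-1}-D_l>0$. Then $D(\lambda_l)<1$, so $\lambda_{l,3}\le1/600$. Let
$u=[r_l]_+/V_l$. We claim that
\begin{equation}\label{eq:G}
G:=u^\top(\lambda_l-y)\ge\max\{1/5,\ U_{l-1}\}.
\end{equation}

Suppose $S_l\le1/30$. By \eqref{eq:ident} and \eqref{eq:after},
$1-\lambda_{l,i}\le1/20$ for $i=1,2$. So all entries of $\lambda_l-y$ are at
least $1/5$. As $u\ge0$ is a unit vector, $G\ge1/5\ge6S_l\ge U_{l-1}$.

Suppose $S_l>1/30$. Then \eqref{eq:ident} gives $S_l/6\le r_{l,3}\le S_l/3$.
Hence $(\lambda_l-y)^\top[r_l]_+\ge-\frac34S_l+50S_l\ge49S_l$ and
$V_l\le\frac43S_l$. Thus $G\ge36\ge U_{l-1}$, which proves \eqref{eq:G}.

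Let $\ell=\|y-\lambda_l\|$, so $Y^2\le\ell^2\le Y^2+1$. For $j<l$,
\[
\|y-\lambda_j\|\ge\sqrt{\ell^2+\delta}\ge\ell\big(1+\delta/(4Y^2)\big).
\]
Take $p=\theta(y-\lambda_l)$ with $\theta=\min\{1,K\delta/(4Y^2)\}$. Then
\[
\|\lambda_l+p-\lambda_j\|\ge\|y-\lambda_j\|-(1-\theta)\ell
\ge\ell\big(\theta+\delta/(4Y^2)\big)\ge(1+1/K)\|p\| .
\]
By \eqref{eq:ball2}, $U_l+\theta G\le U_{l-1}$. Since $U_l>0$ and
$G\ge U_{l-1}$, we must have $\theta<1$. Using $G\ge1/5$, we obtain
$\delta\le20Y^2(U_{l-1}-U_l)/K$.

Summing over the layers gives $1-D_L\le120Y^2/K<1/2$. Therefore, for all
$l\le L$,
\[
\|\lambda_l-\lambda^\star\|\ge\sqrt{Y^2+1/2}-\sqrt{Y^2+1/8}>1/2000 .
\]
Undoing the scaling completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Upper Bound}

Consider \eqref{eq:tight} with any margins, and let
$d_l=\lambda_l-\lambda_{l-1}$. Set $\lambda_{-1}=\lambda_0$ and $b_0=-r_0$.
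Then \eqref{eq:tight} also holds for $l=0$, with $d_0=0$. By \eqref{eq:step}
and the nonexpansiveness of $[\cdot]_+$,
\begin{align}
\|d_{l+1}\|&\le q\|d_l\|+\|b_{l+1}-b_l\|,\label{eq:rec}\\
(1-q)\|\lambda_l-\lambda^\star\|\le\big\|[\lambda_l+r_l]_+-\lambda_l\big\|
&\le q\|d_l\|+\|b_l\| ,\label{eq:err}
\end{align}
where the first inequality in \eqref{eq:err} is \eqref{eq:res}. Moreover,
$d_l\ge r_{l-1}+b_l$, so \eqref{eq:step} gives
\begin{equation}\label{eq:feas}
r_l\le-b_l+q\|d_l\|\one .
\end{equation}

Now let $b_l=t_l\one$ for $l\ge1$, where
$t_l=\frac{\sqrt m}{1+\sqrt m}\sigma\rho^l$. We claim $q\|d_l\|\le t_l$. Since
$t_1=\sigma q\sqrt m/(1+q\sqrt m)$, \eqref{eq:rec} gives
$q\|d_1\|\le q\sqrt m(\sigma-t_1)=t_1$. If the claim holds at $l$, then
\begin{equation}\label{eq:shrink}
q\|d_{l+1}\|\le q\big(1+\sqrt m(1-\rho)\big)t_l=\rho t_l=t_{l+1}.
\end{equation}
By \eqref{eq:feas}, every response is feasible, so the network is monotone. By
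\eqref{eq:err},
$(1-q)\|\lambda_L-\lambda^\star\|\le(1+\sqrt m)t_L=\sigma\sqrt m\rho^L$.

\subsection{Lower Bound}

Let $\lambda^\star=\lambda_0-\frac\sigma{1-q}\one\ge0$ and
$g(\lambda)=-\frac{1-q}2\|\lambda-\lambda^\star\|^2$. This instance belongs to
the family. Run any monotone network on it, and put
$y_l=\lambda_l-\lambda^\star$. Let $a_i=e_i+\one/\sqrt m$, and note that the
$i$-th entry of $a_i$ equals $\|a_i\|^2/2$. Define
\[
\phi(y)=\min_i a_i^\top y=\min_i e_i^\top y+\one^\top y/\sqrt m,\qquad
\phi_l=\min_{j\le l}\phi(y_j).
\]
The smallest entry of a vector is at most its mean, so
\begin{equation}\label{eq:phi}
(1+\sqrt m)\min_i e_i^\top y\le\phi(y)\le(1+1/\sqrt m)\|y\| .
\end{equation}
The right inequality is an equality at $y_0$.

Suppose $\phi_l<\phi_{l-1}$, and let $i$ index a smallest entry of $y_l$, so
that $a_i^\top y_l=\phi_l$. Consider
\[
\tilde g(\lambda)=g(\lambda)-\frac{q}{\|a_i\|^2}
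\big[\phi_{l-1}-a_i^\top(\lambda-\lambda^\star)\big]_+^2 .
\]
The new term adds curvature between $0$ and $2q$. It vanishes together with its
gradient at $\lambda_0,\ldots,\lambda_{l-1}$, because
$a_i^\top y_j\ge\phi(y_j)\ge\phi_{l-1}$. So $\tilde g$ belongs to the family,
and the network also outputs $\lambda_l$ on it. That response must be feasible.
Its $i$-th constraint value is $-(1-q)y_{l,i}+q(\phi_{l-1}-\phi_l)$. With
\eqref{eq:phi}, this gives
\[
q(\phi_{l-1}-\phi_l)\le(1-q)y_{l,i}\le\frac{1-q}{1+\sqrt m}\,\phi_l ,
\]
which rearranges to $\phi_l\ge\rho\phi_{l-1}$.

Since $\phi_0>0$, induction gives $\phi(y_L)\ge\phi_L\ge\rho^L\phi_0$. By
\eqref{eq:phi}, $\|y_L\|\ge\rho^L\|y_0\|=\frac{\sigma\sqrt m}{1-q}\rho^L$. \qed

\section{Proof of Corollary~\ref{cor:any}}\label{app:any}

(i) Let $R=\|r_0\|$, so that $\sigma\one\le b_0=-r_0\le R\one$. We first
equalize the margins. Use \eqref{eq:tight} with
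\[
b_l=\max\{b_0,t_l\one\},\qquad
t_l=\min\Big\{R,\ \sigma\Big(1+\frac{1-q}{\sqrt m}\Big)^l\Big\}.
\]
Then $\|b_{l+1}-b_l\|\le(1-q)t_l$. If $q\|d_l\|\le t_l$, then \eqref{eq:rec}
gives $q\|d_{l+1}\|\le q(2-q)t_l\le t_{l+1}$. By \eqref{eq:feas}, all responses
are feasible. After $O(1+\kappa\sqrt m\log(R/\sigma))$ layers, $b_l=R\one$.

From then on, multiply the margin by $\rho$ at each layer. Feasibility persists
by \eqref{eq:shrink}. By \eqref{eq:err}, the error after $j$ further layers is
at most $(1+\sqrt m)R\rho^j/(1-q)$. The depth bound follows from
$1/(1-q)\le\kappa$ and $1/(1-\rho)\le2\kappa\sqrt m$.

(ii) Let $a=\min\{\zeta,(1-q)\epsilon/2\}/\sqrt m$. First apply
$\lambda^+=\lambda+[r]_+$ until $V\le a/2$. Since $r-[r]_+\le0$,
\eqref{eq:step} gives $V^+\le qV$. This phase is therefore monotone and takes
$O(1+\kappa\log(2+R/a))$ layers. It moves the multiplier by at most $R/(1-q)$,
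so it ends with $\|r\|\le(1+\kappa)R$.

Now apply part (i), with accuracy $\epsilon/2$, to the relaxed constraints
$f\le a\one$. Their values $r-a\one$ start at or below $-\frac a2\one$. All
later responses satisfy $V_l\le a\sqrt m\le\zeta$, so the tolerance is
respected. At the optimal multiplier of the relaxed problem, the displacement
\eqref{eq:split} of the original problem has norm at most $a\sqrt m$. By
\eqref{eq:res}, this multiplier is within $\epsilon/2$ of $\lambda^\star$.
Adding the lengths of the two phases gives $O(N(\zeta))$. \qed

\end{document}
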